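# Feature selection for logistic regression: the sample complexity is of order $Kr^{3/2}\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression with $n$ bounded features, when the goal is to find parameters whose logloss is within $\epsilon$ of the best model with $r$ nonzero weights of size at most $K$. Nothing else is assumed about the data distribution. Ng (2004) showed that $L_1$ regularization achieves this with a sample size logarithmic in $n$, and later bounds give order $K^2r^2(\log n)/\epsilon^2$. We show that combining $L_1$ regularization with subset selection reduces this to $Kr^{3/2}(\log n)/\epsilon^2$, up to factors logarithmic in $rK$. We also show that no algorithm that outputs a parameter vector can do better. For $n\ge (rK)^2$ and all small $\epsilon$ down to $e^{-rK/9}$, our upper and lower bounds agree to within a factor $O(\sqrt{\log(rK)})$, and at high accuracy they agree to within a constant. Finally, we show that $L_1$ regularization alone cannot attain the new bound, and that rotationally invariant algorithms need order $K\sqrt r\,n/\epsilon^2$ examples.

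## 1. Introduction

Suppose that a learning problem has very many features, and that a logistic model using only $r$ of them predicts well. How many examples are needed to find parameters that predict nearly as well?

Theorem 3.1 of Ng (2004) shows that, for $L_1$ regularized logistic regression, it is enough to have $\log n$ times a polynomial in the other quantities. Rademacher complexity bounds (Kakade et al., 2008) make this explicit: $O(K^2r^2\log(n/\delta)/\epsilon^2)$ examples suffice, where $K$ bounds the relevant weights and $\delta$ is the failure probability. For best subset selection, relative deviation bounds (Haussler, 1992; Li et al., 2001) give $Kr^2(\log n)/\epsilon^2$ up to logarithmic factors. To our knowledge, these are the best published guarantees for this problem. Faster rates are known under curvature and design assumptions (van de Geer, 2008; Bach, 2010), and for predictors that are not themselves logistic models (Foster et al., 2018). In the other direction, Hazan et al. (2014) proved a lower bound that is linear in the norm of the parameters, using a two-dimensional construction.

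In this paper, we determine the optimal polynomial. Up to a small logarithmic factor, and unless $\epsilon$ is exponentially small in $rK$, the sample complexity is

$$\frac1{\epsilon^2}\left(\frac{r^2K^2\log n}{K\sqrt r+\log(1/\epsilon)}+rK\log\frac1\delta\right). \tag{1}$$

At ordinary accuracies the first term is $Kr^{3/2}(\log n)/\epsilon^2$. This improves on the $L_1$ bound by a factor $K\sqrt r$, and on the subset selection bound by a factor $\sqrt r$.

The difficulty is that the relevant features are unknown. If they are known, a bound of order $Kr^{3/2}/\epsilon^2$, up to logarithmic factors, follows from the sampling theorem for $L_1$ regularized losses of Alishahi et al. (2026). But every bound for a fixed set of features must contain the term $rK\log(1/\delta)/\epsilon^2$, so a union bound over subsets cannot beat $Kr^2(\log n)/\epsilon^2$. We avoid the union bound for the large losses, by showing that a small random sample of a model's features locates them.

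Our results concern sample size. The algorithm searches over subsets and does not run in polynomial time. This may be unavoidable: for sparse linear regression there is evidence that efficient algorithms need about $r^2$ examples (Buhai et al., 2024).

## 2. Preliminaries

We are given $m$ examples $(x,y)\in[-1,1]^n\times\{0,1\}$, drawn i.i.d. from an arbitrary distribution. The model is $p(y=1|x;\theta)=g(\theta^Tx)$, with $g(t)=1/(1+e^{-t})$. Put $z=(2y-1)x$ and $\phi(t)=\log(1+e^{-t})$. The logloss of $\theta$ is

$$L(\theta)=\mathrm E[-\log p(y|x;\theta)]=\mathrm E\,\phi(\theta^Tz),$$

and $\hat L$ denotes its empirical version. We describe a learning problem by the law of $z$. Any law on $[-1,1]^n$ can be realized by letting $y$ be an independent fair coin and setting $x=(2y-1)z$. (If one coordinate is reserved for an intercept, our lower bounds hold with $n-1$ in place of $n$. The extra coordinate of $z$ is then an independent sign, and by Jensen's inequality it cannot help.)

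The function $\phi$ is convex and 1-Lipschitz, with $\phi'=g-1$ and $\phi''\le1/4$. It satisfies

$$\phi(t)+t=\phi(-t)\le e^t,\qquad (-t)_+\le\phi(t)\le(-t)_++\log2 .$$

Fix $1\le r\le n$ and $K\ge1$. We call $\theta^*$ a *sparse model* if it has at most $r$ nonzero entries, each of absolute value at most $K$. An algorithm *learns* from $m$ examples if, for every distribution and every sparse model $\theta^*$, it outputs $\hat\theta\in\mathbb R^n$ such that

$$L(\hat\theta)\le L(\theta^*)+\epsilon\quad\text{with probability at least }1-\delta. \tag{2}$$

This is the guarantee in Ng's theorem. The output need not be sparse or bounded.

Let $\Theta(s,B)$ be the set of $\theta$ with at most $s$ nonzero entries and $\|\theta\|_1\le B$. For $B\ge1$, the losses of these vectors lie in $[0,2B]$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We have not tried to optimize them.

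## 3. $L_1$ regularization with subset selection

We consider the following algorithm. It is given $\delta$, but not $r$, $K$ or $\epsilon$.

1. Divide the data into a training set and a hold-out set of size $m_2=\lfloor m/2\rfloor$. Let $\hat L_1,\hat L_2$ be their empirical loglosses.

2. For all powers of two $s,B$ with $1\le s\le B\le m$:

   (a) Let $\tilde\theta$ minimize $\hat L_1$ over $\Theta(s,B)$.

   (b) Let $\theta_{s,B}$ minimize $\hat L_1$ over $\{(1-\lambda)\tilde\theta+\lambda\theta:\ \theta\in\Theta(s,B),\ 0\le\lambda\le1\}$.

3. Output the $\theta_{s,B}$ with the smallest score $\hat L_2(\theta_{s,B})+3\Delta_B$, where $\Delta_B=\sqrt{2B\log(16B/\delta)/m_2}$.

Step 2(b) is the star estimator of Audibert (2007). We need it only for the gain at very small $\epsilon$.

**Theorem 3.1:** *Let $1\le r\le n$, $K\ge1$ and $0<\epsilon,\delta\le1/2$. Put*

$$\ell=\min\{r,\log(erK)\},\qquad U=\min\left\{rK,\ K\sqrt{r/\ell}+\log(1/\epsilon)\right\}.$$

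*The algorithm above learns in the sense of (2) whenever*

$$m\ge\frac C{\epsilon^2}\left(\frac{r^2K^2\log(2nK)}{U}+rK\log\frac1\delta\right). \tag{3}$$

*In particular, it suffices that*

$$m\ge\frac C{\epsilon^2}\left(Kr^{3/2}\sqrt\ell\,\log(2nK)+rK\log\frac1\delta\right).$$

The proof is in Appendix A. Its main ingredient is the following uniform convergence bound.

**Proposition 3.2:** *Let $1\le s\le B$ and $0<\alpha,\delta\le1/2$. Put $\ell=\min\{s,\log(eB)\}$ and $\Gamma=B\sqrt{s\ell}\,\log(2nB)$. With probability at least $1-\delta$ over $m$ examples, every $\theta\in\Theta(s,B)$ satisfies*

$$|L(\theta)-\hat L(\theta)|\le\alpha\big(L(\theta)+\hat L(\theta)+1\big)+C\,\frac{\Gamma+B\log(1/\delta)}{\alpha m}.$$

The proof uses Maurey's sampling argument (Pisier, 1981), which also underlies the covering bounds of Zhang (2002) used by Ng. We apply it at many scales, and sort the examples by the first scale at which they appear large. Bourgain (2014) and Haviv and Regev (2016) used this device to study restricted isometries. We combine it with offset Rademacher averages (Liang et al., 2015).

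**Remark.** The exponent $3/2$ has a simple informal explanation. A good model can suffer loss about $u$ on at most a $1/u$ fraction of the examples, so these examples contribute variance about $u$. At resolution $u$, a sparse model can be described by listing its $r$ features, or by sampling about $(rK/u)^2$ of them. Scale $u$ therefore costs $u\cdot\min\{r,(rK/u)^2\}\,(\log n)/\epsilon^2$ examples. This is largest at $u=K\sqrt r$.

No sharper analysis of $L_1$ regularization alone could give Theorem 3.1. The following example shows this. Similar examples are known for the squared loss (Foygel & Srebro, 2011).

**Proposition 3.3:** *Let $\epsilon\le1/4$, $m<r^2K^2/(64\epsilon^2)$ and $n\ge r+200m^2$. There are a distribution and a sparse model $\theta^*$ such that, with probability at least $0.99$, every minimizer $\hat\theta$ of $\hat L$ over every $L_1$ ball centered at the origin has $L(\hat\theta)>L(\theta^*)+\epsilon$.*

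**Proof.** Let the first $r$ coordinates of $z$ equal $4\epsilon/(rK)$, and let the other $n'=n-r$ be independent uniform signs. Let $\theta^*$ equal $K$ on the first $r$ coordinates. Then $L(\theta^*)=\phi(4\epsilon)\le\log2-2\epsilon+2\epsilon^2<\log2-\epsilon$.

Let $Z$ be the $n'\times m$ matrix of observed signs. Since $\mathrm E\|Z^TZ/n'-I\|_F^2\le1/200$, this norm is at most $3/4$ with probability at least $0.99$. In that case, every $w\ne0$ satisfies

$$\|Zw\|_\infty\ge\frac{\|w\|_2}2\ge\frac{\|w\|_1}{2\sqrt m}>\frac{4\epsilon}{rK}\|w\|_1 .$$

The gradient of $\hat L$ always has the form $-\sum_iw_iz_i$ with $w_i>0$. So its entries of largest magnitude are all among the sign coordinates. By first-order optimality, a minimizer over an $L_1$ ball is supported on those entries. Jensen's inequality then gives $L(\hat\theta)\ge\log2$. $\square$

## 4. Lower bounds and rotational invariance

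We next show that Theorem 3.1 is nearly optimal among all algorithms, including randomized ones.

**Theorem 4.1:** *There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $2\le r\le n$, $K\ge1$, $e^{-rK/9}\le\epsilon\le\epsilon_0$ and $0<\delta\le1/8$. Any algorithm that learns in the sense of (2) needs*

$$m\ge\frac c{\epsilon^2}\left(\frac{r^2K^2\log(en/r)}{K\sqrt r+\log(1/\epsilon)}+rK\log\frac1\delta\right). \tag{4}$$

Suppose $n\ge(rK)^2$. Then, throughout this range, (3) and (4) differ by a factor $O(\sqrt\ell)$. If also $\log(1/\epsilon)\ge K\sqrt r$, or if $r$ is bounded, then (1) is the sample complexity up to a constant factor. We do not know whether the factor $\sqrt\ell$ is needed in the remaining cases.

The proof is in Appendix B. From Hazan et al. (2014) we take the idea of using one frequent example to push rare examples into the linear part of the loss. We then arrange about $r\log(en/r)$ rare examples on which sparse models realize exponentially many patterns, each of amplitude about $K\sqrt r$. This step uses the pigeonhole method of discrepancy theory (Beck, 1981; Spencer, 1985).

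The same construction measures the cost of rotational invariance.

**Definition 4.2:** An algorithm is **rotationally invariant** if, for every training set $S$ and every orthogonal matrix $M$ of determinant one, its output on the rotated set $MS$ has the same distribution as $M$ times its output on $S$.

For deterministic algorithms that predict $g(\hat\theta^Tx)$, this is Ng's definition. It covers $L_2$ regularized logistic regression.

**Theorem 4.3:** *Let $2\le r\le n$, $K\ge1$, $e^{-K\sqrt r/11}\le\epsilon\le\epsilon_0$ and $0<\delta\le1/8$. Any rotationally invariant algorithm that learns in the sense of (2) needs*

$$m\ge c\,K\sqrt r\;n/\epsilon^2 .$$

Thus rotational invariance replaces a factor $r\log n$ in the sample complexity by at least $n$. Ng's lower bound of order $n/\epsilon$ concerns misclassification error and arbitrary predictors, and Ghosh et al. (2026) treat labels drawn from a sparse logistic model. Theorem 4.3 concerns the guarantee (2), so it can be compared directly with Theorem 3.1. The proof is in Appendix C. It uses sign changes of the rows of a Hadamard matrix, as in Warmuth et al. (2021).

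## Appendix A: Proof of Theorem 3.1

Let $\sigma\in\{\pm1\}^m$ be uniformly random.

**Lemma A.1:** *Let $V_1,V_2,\ldots$ be finite subsets of $\mathbb R^m$ containing $0$. Let $\eta,\eta_j>0$ satisfy $\sum_j1/\eta_j\le1/\eta$, and suppose $Q=\sum_j(\log|V_j|)/\eta_j$ is finite. Put $Z_j=\max_{v\in V_j}(\sigma^Tv-\eta_j\|v\|_2^2/2)$. Then $\mathrm E\exp(\eta\sum_jZ_j)\le e^{\eta Q}$.*

**Proof.** Since $\mathrm Ee^{\sigma^Tv}\le e^{\|v\|_2^2/2}$, the variable $Y_j=\eta_jZ_j-\log|V_j|$ has $\mathrm Ee^{Y_j}\le1$. The weights $\eta/\eta_j$ sum to at most one, so convexity gives $\mathrm E\exp(\sum_j(\eta/\eta_j)Y_j)\le1$. $\square$

### A.1. Proof of Proposition 3.2

Fix $z_1,\ldots,z_m\in[-1,1]^n$. Let $a(\theta)=(\phi(\theta^Tz_i))_{i\le m}$, and put

$$R=\sup_{\theta\in\Theta(s,B)}\big(\sigma^Ta(\theta)-\alpha\|a(\theta)\|_1\big).$$

We will decompose $a(\theta)$ into pieces taken from small sets that do not depend on $\theta$.

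**Rounding.** For $k\ge0$, obtain $\theta^{[k]}\in\Theta(s,B)$ by rounding each entry of $\theta$ toward zero to a multiple of $2^{-k}/s$. The logarithm of the number of possible $\theta^{[k]}$ is at most $Cs(k+\log(2nB))$. For $k\ge1$, the vector $d^{(k)}=a(\theta^{[k]})-a(\theta^{[k-1]})$ is determined by $\theta^{[k]}$, and $\|d^{(k)}\|_\infty\le2^{-k}$. Write $a=a(\theta^{[0]})$ and $t_i=z_i^T\theta^{[0]}$. Then

$$a(\theta)=a+\sum_{k\ge1}d^{(k)},\qquad \|a\|_1\le\|a(\theta)\|_1+m,\qquad\sum_{k\ge1}2^k\|d^{(k)}\|_2^2\le m. \tag{5}$$

**Sampling.** Let $J=\lfloor\log_2\sqrt{s/\ell}\rfloor$ and $u_k=2^{-k}B$. Then $0\le J\le B$ and $1\le u_J\le2B\sqrt{\ell/s}$. If $J\ge1$, then $\ell=\log(eB)$.

Consider the random vector that equals $B\,\mathrm{sign}(\theta^{[0]}_j)e_j$ with probability $|\theta^{[0]}_j|/B$ for each $j$, and $0$ otherwise. Independently for $k=1,\ldots,J+1$, let $\theta^{(k)}$ be the average of $N_k=\lceil24\cdot4^k\log(eB)\rceil$ independent copies of it. Then $t_i^{(k)}=z_i^T\theta^{(k)}$ has mean $t_i$ and variance at most $u_k^2$. By Hoeffding's inequality,

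$$\Pr\big(|t_i^{(k)}-t_i|\ge u_k/2\big)\le2\exp(-4^{-k}N_k/8)\le B^{-3}. \tag{6}$$

Let $\kappa_i$ be the least $k\in\{1,\ldots,J\}$ with $t_i^{(k)}<-u_k$, or $\infty$ if there is none. Put $q_i=\Pr(\kappa_i\le J)$, and define

$$v_i^{(k)}=-t_i^{(k+1)}1\{\kappa_i=k\},\qquad b_i=a_i+q_it_i=(1-q_i)\phi(t_i)+q_i\phi(-t_i)\ge0 .$$

The event $\kappa_i=k$ is independent of $t_i^{(k+1)}$. Hence, with expectations taken over the sampling,

$$a=b+\sum_{k=1}^J\mathrm E\,v^{(k)}. \tag{7}$$

The vector $b$ is determined by $\theta^{[0]}$. The vector $v^{(k)}$ is determined by $\theta^{(1)},\ldots,\theta^{(k+1)}$. So, over all $\theta$ and all outcomes, $v^{(k)}$ takes at most $(2n+1)^{N_1+\cdots+N_{k+1}}\le\exp(C4^k\ell\log(2n))$ values.

**The size of $b$.** There are three cases.

- If $t_i\ge0$, then $q_i\le JB^{-3}$ by (6), so $b_i\le2$.
- If $t_i<-2u_J$, then $J\ge1$ because $|t_i|\le B$, and $1-q_i\le B^{-3}$ by (6). So $b_i\le3$.
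- Otherwise $b_i\le a_i\le3u_J$.

Therefore

$$\|b\|_2^2/u_J\le3\|a\|_1+9m. \tag{8}$$

**The size of $v^{(k)}$.** We have $\mathrm E(v_i^{(k)})^2\le\Pr(\kappa_i=k)(t_i^2+u_k^2)$. Again there are three cases.

- If $t_i>-u_k/2$, then $\Pr(\kappa_i=k)\le B^{-3}$ by (6).
- If $t_i<-3u_k$, then $k\ge2$, and $\kappa_i=k$ requires $t_i^{(k-1)}\ge-2u_k$. This also has probability at most $B^{-3}$.
- Otherwise $t_i^2+u_k^2\le5u_k|t_i|\le5u_ka_i$.

In all cases, $\mathrm E(v_i^{(k)})^2\le5u_ka_i\Pr(\kappa_i=k)+2/B$. Summing over $i$ and $k$ gives

$$\sum_{k=1}^J\mathrm E\|v^{(k)}\|_2^2/u_k\le5\|a\|_1+2m. \tag{9}$$

**Combining the pieces.** Let $\alpha'=\alpha/20$. Apply Lemma A.1 to the sets of possible values of $b$, of each $v^{(k)}$ and of each $d^{(k)}$, with $0$ adjoined. Use the parameters $\alpha'/u_J$, $\alpha'/u_k$ and $\alpha'2^k$ respectively. By (5) and (7)–(9),

$$\sigma^Ta(\theta)\le\sum_jZ_j+\frac{\alpha'}2\big(8\|a(\theta)\|_1+20m\big).$$

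Thus $R\le\sum_jZ_j+\alpha m/2$. The reciprocals of the parameters sum to at most $3B/\alpha'$, so we may take $\eta=\alpha/(60B)$. Moreover,

$$Q\le\frac C\alpha\Big(u_Js\log(2nB)+\sum_{k=1}^JB2^k\ell\log(2n)+s\log(2nB)\Big)\le\frac{C\Gamma}\alpha .$$

We conclude that, for every choice of the $z_i$,

$$\mathrm E\,e^{\eta R}\le\exp\big(\eta(C\Gamma/\alpha+\alpha m/2)\big). \tag{10}$$

**Symmetrization.** Now let the sample be random, and put $\Phi=m\sup_\theta\big(L-\hat L-\alpha(L+\hat L)\big)$. Let $a'(\theta)$ be the loss vector on an independent second sample. By Jensen's inequality, replacing $mL(\theta)$ by $\|a'(\theta)\|_1$ can only increase $\mathrm Ee^{\eta\Phi/2}$. By exchanging the $i$th examples of the two samples according to $\sigma_i$, we see that the resulting supremum has the law of

$$\sup_\theta\Big(\sigma^Ta'(\theta)-\alpha\|a'(\theta)\|_1-\sigma^Ta(\theta)-\alpha\|a(\theta)\|_1\Big).$$

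This is at most a sum of two variables distributed as $R$. By Cauchy–Schwarz, $\mathrm Ee^{\eta\Phi/2}\le\mathrm Ee^{\eta R}$. Markov's inequality and (10) then give, with probability at least $1-\delta/2$,

$$\Phi\le\alpha m+C\big(\Gamma+B\log(2/\delta)\big)/\alpha .$$

The same argument applies with $L$ and $\hat L$ interchanged. $\square$

### A.2. Step 2 of the algorithm

Fix $1\le s\le B$, with $\ell$ and $\Gamma$ as in Proposition 3.2. In this subsection, $m$ and $\hat L$ refer to the training set. Write $\hat\theta=\theta_{s,B}$, and let $\theta^\circ$ minimize $L$ over $\Theta(s,B)$. Then $L(\theta^\circ)\le\log2$. We claim that $L(\hat\theta)\le L(\theta^\circ)+\epsilon$ with probability at least $1-3\delta$, provided

$$m\ge\frac C{\epsilon^2}\left(\frac{B^2\log(2nB)}{B/\sqrt{s\ell}+\log(1/\epsilon)}+B\log\frac1\delta\right). \tag{11}$$

**Ordinary accuracy.** We have $\hat\theta\in\Theta(2s,B)$ and $\hat L(\hat\theta)\le\hat L(\theta^\circ)$. Applying Proposition 3.2 on $\Theta(2s,2B)$ to both vectors gives, with probability at least $1-\delta$,

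$$L(\hat\theta)\le L(\theta^\circ)+C\alpha+C\,\frac{\Gamma+B\log(1/\delta)}{\alpha m}. \tag{12}$$

Taking $\alpha=c\epsilon$ proves the claim when $\log(1/\epsilon)\le C_1B/\sqrt{s\ell}$, for any fixed constant $C_1$.

**High accuracy.** Suppose now that $\log(1/\epsilon)>C_1B/\sqrt{s\ell}$. Since $B/\sqrt{s\ell}\ge\sqrt{B/\log(eB)}\ge c\log(eB)$, we can choose $C_1\ge1$ so that this forces $B\le\epsilon^{-1/4}$. The denominator in (11) is now at most $2\log(1/\epsilon)$. Also $\Gamma\le B^2\log(2nB)$. So (12), with a small constant $\alpha$, shows that $L(\hat\theta)\le2$ with probability at least $1-\delta$.

Write $P$ and $P_m$ for population and sample averages. Convexity and $\phi''\le1/4$ give $\phi(t)\ge\phi(\mu)+\phi'(\mu)(t-\mu)+2(g(t)-g(\mu))^2$. Applying this to $t$ and $t'$ with $\mu=(t+t')/2$ gives

$$\frac{\phi(t)+\phi(t')}2-\phi\Big(\frac{t+t'}2\Big)\ge\frac{(g(t)-g(t'))^2}2 .$$

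Let $\rho(\theta,\theta')^2=P_m(g(\theta^Tz)-g(\theta'^Tz))^2$ and $G=\hat L(\theta^\circ)-\hat L(\hat\theta)$. Both $(\tilde\theta+\theta^\circ)/2$ and $(\tilde\theta+\hat\theta)/2$ are candidates in Step 2(b), and $\hat L(\tilde\theta)\le\hat L(\theta^\circ)$. Hence $\rho(\tilde\theta,\theta^\circ)^2\le2G$ and $\rho(\tilde\theta,\hat\theta)^2\le G$. It follows that $\rho(\hat\theta,\theta^\circ)^2\le6G$.

Put $u=\frac14\log(1/\epsilon)$ and $A=\{z:z^T\theta^\circ<-u\}$. Then $\Pr(A)\le L(\theta^\circ)/u\le1/u$. Abbreviate $g=g(z^T\theta)$ and $g^\circ=g(z^T\theta^\circ)$, and let $f_\theta=\log(g^\circ/g)$ be the excess loss. If $g\ge g^\circ/2$, then $|f_\theta|\le2|g-g^\circ|/g^\circ$. Otherwise $|f_\theta|\le2B\le4B|g-g^\circ|/g^\circ$. Outside $A$ we have $g^\circ\ge e^{-u}/2$. So the function $h_\theta=f_\theta1_{A^c}$ satisfies

$$P_mh_{\hat\theta}^2\le64B^2e^{2u}\rho(\hat\theta,\theta^\circ)^2\le WG,\qquad W=384B^2\epsilon^{-1/2}.$$

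Since $L(\hat\theta)-L(\theta^\circ)=(P-P_m)f_{\hat\theta}-G$, we obtain

$$L(\hat\theta)-L(\theta^\circ)\le(P-P_m)(f_{\hat\theta}1_A)+\Big[(P-P_m)h_{\hat\theta}-P_mh_{\hat\theta}^2/W\Big]. \tag{13}$$

For the first term, let $X$ be the supremum of $(P-P_m)(f_\theta1_A)$ over $\|\theta\|_1\le B$ and $L(\theta)\le2$. Symmetrization, Lipschitz contraction and the finite maximal inequality, applied to the examples in $A$, give

$$\mathrm EX\le2B\sqrt{2\Pr(A)\log(2n)/m}.$$

We use the inequality of Bousquet (2002) in the following form. For a class of functions bounded in absolute value by $b$ and with second moments at most $v$, with probability at least $1-\delta$,

$$X\le2\mathrm EX+C\sqrt{v\log(1/\delta)/m}+Cb\log(1/\delta)/m .$$

Here we may take $b=2B$ and $v=6B$, because $Pf_\theta^2\le2B(L(\theta)+L(\theta^\circ))$. By (11), it follows that $X\le\epsilon/2$.

For the bracket in (13), first fix $\theta$. The inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, gives

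$$\mathrm E\exp(-h_\theta/W-h_\theta^2/W^2)\le\exp(-Ph_\theta/W).$$

So the bracket exceeds $Wx/m$ with probability at most $e^{-x}$. The bracket is 3-Lipschitz in $\theta$ for the $L_1$ norm. Rounding gives an $\epsilon/12$-net of $\Theta(2s,B)$ whose size has logarithm at most $Cs\log(2nB/\epsilon)$. Thus, with probability at least $1-\delta$, the bracket is uniformly at most

$$\epsilon/4+CB^2\epsilon^{-1/2}\big(s\log(2nB/\epsilon)+\log(1/\delta)\big)/m .$$

Since $s\le B\le\epsilon^{-1/4}$, (11) makes this at most $\epsilon/2$. This proves the claim.

### A.3. Step 3 of the algorithm

Let $s$ and $B$ be the least powers of two with $s\ge r$ and $B\ge rK$. Then $s\le B\le m$ and $\theta^*\in\Theta(s,B)$. Since $r\le n$, condition (3) implies (11) for the training set, with accuracy $\epsilon/2$ and confidence parameter $\delta/6$. So with probability at least $1-\delta/2$,

$$L(\theta_{s,B})\le L_0+\epsilon/2,\qquad L_0=\min\{L(\theta^*),\log2\}.$$

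Since $U\le rK$, condition (3) also gives $\Delta_B\le\epsilon/10$.

Now condition on the training set. The loss of a candidate $\theta$ with radius $B'$ lies in $[0,2B']$ and has variance at most $2B'L(\theta)$. By Bernstein's inequality,

$$|L(\theta)-\hat L_2(\theta)|\le\sqrt{2L(\theta)}\,\Delta_{B'}+\Delta_{B'}^2 \tag{14}$$

except with probability $\delta/(8B')$. There are $j+1$ candidates with $B'=2^j$, so these probabilities sum to at most $\delta/2$.

Assume that all of these events hold. The score of $\theta_{s,B}$ is then at most $L(\theta_{s,B})+5\Delta_B\le L_0+\epsilon<1.2$. So the selected candidate has $\hat L_2\le1.2$ and $\Delta_{B'}\le0.4$. By (14), its logloss is at most $3$. Using (14) once more, its logloss is at most $\hat L_2+(\sqrt6+0.4)\Delta_{B'}$. This is at most its score, and hence at most $L(\theta^*)+\epsilon$. The last statement of the theorem follows from $U\ge K\sqrt{r/\ell}$. $\square$

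## Appendix B: Proof of Theorem 4.1

### B.1. A family of distributions

Put $r_0=\lfloor r/2\rfloor\ge r/3$, and set

$$a_0=\log2,\qquad c_0=2^{-12},\qquad\epsilon_0=(c_0/36)^2,\qquad\gamma=36\epsilon/c_0 .$$

Then $\gamma^2\le\epsilon$ and $\gamma\le1/2$. Let $u\ge3\log(1/\epsilon)$ and $p=1/(1+3u)$, so that $2^{-u/2}\le\epsilon$ and $p\le1/4$. Let $\zeta_1,\ldots,\zeta_N\in[-1,1]^{n-r_0}$ be given. On $\mathbb R^N$, write $\langle h,w\rangle=\frac1N\sum_ih_iw_i$.

For $h\in[-1,1]^N$, define a distribution $\mathcal D_h$ of $z$ as follows, where $\mathbf 1$ is the all-ones vector of length $r_0$.

- With probability $1-p$, let $z=(\mathbf 1/u,\,0)$.
- With probability $p$, choose $i$ uniformly, choose a sign $\xi$ with mean $\gamma h_i$, and let $z=(-\mathbf 1,\,\xi\zeta_i)$.

Let $L_h$ be the corresponding logloss, and let $\theta'$ denote the last $n-r_0$ entries of $\theta$. We say that $\theta$ *represents* $h$ if its first $r_0$ entries equal $ua_0/r_0$, and $\zeta_i^T\theta'=ua_0h_i/2$ for all $i$.

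**Lemma B.1:** *There is a map $w:\mathbb R^n\to[-1,1]^N$, not depending on $h$, with the following property. If $\theta_h$ represents $h$ and $\langle h,h\rangle-2\langle h,w(\theta)\rangle\ge c_0$, then $L_h(\theta)>L_h(\theta_h)+\epsilon$.*

**Proof.** Put $a=\sum_{j\le r_0}\theta_j/u$ and $f_i=\zeta_i^T\theta'/u$. Then

$$\frac{L_h(\theta)}{1-p}=\phi(a)+\frac1{3u}\mathrm E\,\phi\big(u(\xi f_i-a)\big)\ge\phi(a)+\frac13\mathrm E(a-\xi f_i)_+ .$$

If $a>0$, let $w_i$ be $f_i/a$ clipped to $[-1,1]$. Otherwise let $w=0$. In both cases $(a-\xi f_i)_+\ge a(1-\xi w_i)$. So the right side is at least $\phi(a)+\beta a$, where $\beta=(1-\gamma\langle h,w\rangle)/3\in[1/6,1/2]$.

The minimum of $\phi(a)+\beta a$ over $a$ is the binary entropy $\mathcal H(\beta)$, in nats. We have $\mathcal H'(1/3)=a_0$, and $|\mathcal H''|\le36/5$ on $[1/6,1/2]$. Therefore

$$L_h(\theta)/(1-p)\ge\mathcal H(1/3)-\gamma a_0\langle h,w\rangle/3-\gamma^2 .$$

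For $\theta_h$ we have $a=a_0$, and $\phi(a_0)+a_0/3=\mathcal H(1/3)$. On the rare examples, $t=\theta_h^Tz=-ua_0(1-\xi h_i/2)$, so $\phi(t)\le-t+2^{-u/2}$. Therefore

$$L_h(\theta_h)/(1-p)\le\mathcal H(1/3)-\gamma a_0\langle h,h\rangle/6+2^{-u/2}.$$

Subtracting, and using $a_0/6\ge1/9$, gives $L_h(\theta)-L_h(\theta_h)\ge\frac34(\gamma c_0/9-2\epsilon)=3\epsilon/2$. $\square$

**Lemma B.2:** *There are absolute constants $N_0$ and $c$ such that the following holds. Let $h$ be random, taking finitely many values, each represented by some $\theta_h$. Suppose that*

*(i) $\Pr(\langle h,h\rangle\ge2c_0)\ge3/4$, and*

*(ii) $\Pr(\langle h,w\rangle>c_0/2)\le2e^{-Nc_0^2/8}$ for each fixed $w\in[-1,1]^N$.*

*If $N\ge N_0$ and $m\le cNu/\epsilon^2$, then any algorithm given $m$ examples from $\mathcal D_h$ has $L_h(\hat\theta)>L_h(\theta_h)+\epsilon$ with overall probability at least $1/2$.*

**Proof.** Let $\mathbb P$ be the joint law of $h$ and $\hat\theta$. Let $\mathbb Q$ be their law when the examples come instead from $\mathcal D_0$, independently of $h$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le mp\gamma^2\le m\gamma^2/u$. Let $E$ be the event $\langle h,w(\hat\theta)\rangle>c_0/2$. By (ii) and the data processing inequality,

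$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le\frac{m\gamma^2/u+\log2}{Nc_0^2/8-\log2}\le\frac14$$

for suitable $N_0$ and $c$. Now use (i) and Lemma B.1. $\square$

### B.2. The confidence term

Take $N=1$ and $u=Kr_0$. This choice is allowed because $\epsilon\ge e^{-rK/9}$. Let $\zeta_1$ have $r_0$ entries equal to one, and the rest zero. Each of $h=\pm1$ is represented by a sparse model, with weights $\pm Ka_0/2$ on those entries.

By Lemma B.1, the algorithm fails whenever $h\,w(\hat\theta)\le0$. Also,

$$\mathrm{KL}(\mathcal D_1\|\mathcal D_{-1})=p\gamma\log\frac{1+\gamma}{1-\gamma}\le\gamma^2/u .$$

The Bretagnolle–Huber inequality (see Tsybakov, 2009) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-m\gamma^2/u}$. For $\delta\le1/8$ this gives

$$m\ge c\,rK\log(1/\delta)/\epsilon^2. \tag{15}$$

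### B.3. The main term

A Hadamard matrix of order $k$ is a $k\times k$ sign matrix $H$ with $H^TH=kI$. Sylvester's construction gives one, with first column all ones, whenever $k$ is a power of two.

**Lemma B.3:** *Let $H$ be a Hadamard matrix of order $k$. There is a random $v\in\{-1,0,1\}^k$ such that*

$$\|Hv\|_\infty\le8\sqrt k,\qquad\mathrm Ee^{b^Tv}\le e^{\|b\|_2^2/2}\ \text{ for all }b,\qquad\Pr(\|v\|_2^2<k/16)\le1/8 .$$

**Proof.** For $k\le64$, take uniform signs. Otherwise, give each $\omega\in\{\pm1\}^k$ a label, obtained by rounding each entry of $H\omega/(16\sqrt k)$ to a nearest integer. Rounding $x$ gives an integer of absolute value at most $4x^2$, and $\|H\omega\|_2=k$. So every label has $L_1$ norm at most $k/64$. The number of labels is therefore at most

$$128^{k/64}\Big(\sum_{j\in\mathbb Z}128^{-|j|}\Big)^k\le2^{k/4}.$$

Draw $\omega$ uniformly, draw $\omega'$ uniformly among the vectors with the same label, and put $v=(\omega-\omega')/2$. The first property holds because the labels agree. Both $\omega$ and $\omega'$ are uniformly distributed, so Cauchy–Schwarz gives the second.

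For the third, $\|v\|_2^2$ is the Hamming distance between $\omega$ and $\omega'$. A Hamming ball of radius $k/16$ has at most $2^{k/2}$ points. So each label contributes at most $2^{-k}2^{k/2}$ to the probability, and the total is at most $2^{-k/4}\le1/8$. $\square$

Let $k$ be the largest power of two such that $k\le r_0$ and $Kr_0/\sqrt k\ge3\log(1/\epsilon)$. The value $k=1$ qualifies. Set

$$u=Kr_0/\sqrt k,\qquad\mu=\lfloor r_0/k\rfloor,\qquad q=\lfloor\log_3(3n/r)\rfloor,\qquad N=kq .$$

By maximality of $k$, we have $u\le5(K\sqrt r+\log(1/\epsilon))$. Also $q\ge c\log(en/r)$. Hence

$$Nu=\frac{K^2r_0^2\,q}u\ge c\,\frac{r^2K^2\log(en/r)}{K\sqrt r+\log(1/\epsilon)}. \tag{16}$$

**The features.** Let $T$ contain one vector from each pair $\pm\tau$ of nonzero vectors in $\{-1,0,1\}^q$. For each $j\le k$ and $\tau\in T$, create $\mu$ identical features named $(j,\tau)$. Their total number is

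$$\mu k(3^q-1)/2\le(3n-r)/4\le n-r_0 .$$

Set any remaining features to zero. Index the $N$ vectors $\zeta$ by pairs $(i,b)$ with $i\le k$ and $b\le q$. Give feature $(j,\tau)$ the value $H_{ij}\tau_b$ in $\zeta_{(i,b)}$.

**The targets.** Draw independent $v_1,\ldots,v_q$ as in Lemma B.3, and put

$$h_{(i,b)}=(Hv_b)_i/(8\sqrt k)\in[-1,1].$$

For each $j$, the vector $(v_{1j},\ldots,v_{qj})$ is either zero or $\pm\tau$ for a unique $\tau\in T$. In the latter case, put weight $\pm ua_0/(16\mu\sqrt k)$ on each copy of $(j,\tau)$. Together with weights $ua_0/r_0$ on the first $r_0$ coordinates, this defines a vector $\theta_h$ that represents $h$. It has at most $r_0+\mu k\le r$ nonzero entries. Since $\mu k\ge r_0/2$, all of them have absolute value at most $K$. So $\theta_h$ is a sparse model.

**Applying Lemma B.2.** We have $\langle h,h\rangle=\sum_b\|v_b\|_2^2/(64kq)$. By Markov's inequality, with probability at least $3/4$, at least half of the $v_b$ satisfy $\|v_b\|_2^2\ge k/16$. In that case $\langle h,h\rangle\ge2^{-11}=2c_0$, which is (i).

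For fixed $w\in[-1,1]^N$, the quantity $\langle h,w\rangle$ is a linear form in $(v_1,\ldots,v_q)$ whose coefficients have squared norm at most $1/(64N)$. Lemma B.3 and a Chernoff bound give (ii).

Thus, if $N\ge N_0$, learning requires $m\ge cNu/\epsilon^2$. If $N<N_0$, then $Nu\le N_0rK$, and the same conclusion follows from (15). Combining this with (15) and (16) proves (4). $\square$

## Appendix C: Proof of Theorem 4.3

We again use the family of Section B.1. Let $N$ be the largest power of two that is at most $n-r_0$, and let $k$ be the largest power of four that is at most $r_0$. Then $N\ge n/4$ and $r/12\le k\le N$. Put $u=K\sqrt k$. The assumption on $\epsilon$ gives $u\ge3\log(1/\epsilon)$. If $N<N_0$, then $n$ is bounded, and (15) proves the theorem. So assume $N\ge N_0$.

The $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere is a Hadamard matrix with row sums $2$. A tensor power of it is a Hadamard matrix $H_1$ of order $k$ with row sums $\sqrt k$. Let $H_2$ be the Sylvester matrix of order $N/k$. Let $\zeta_1,\ldots,\zeta_N$ be the rows of $H_1\otimes H_2$, padded with zeros.

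These vectors are orthogonal, and each has inner product $\sqrt k$ with $\mathbf 1_k\otimes e_1$. So the all-ones pattern is represented by a sparse model $\theta^*$, with $(\theta^*)'=(Ka_0/2)\,\mathbf 1_k\otimes e_1$. Call the corresponding distribution $\mathcal D_+$, and its logloss $L_+$.

Let $h$ be uniform among the sign vectors with $\prod_ih_i=1$. Let $M_h$ map $(0,\zeta_i)$ to $h_i(0,\zeta_i)$ for each $i$, and fix the orthogonal complement of these vectors. Then $M_h$ is orthogonal with determinant one, and it carries $\mathcal D_+$ to $\mathcal D_h$. The vector $M_h\theta^*$ represents $h$, and $L_h(M_h\theta)=L_+(\theta)$ for all $\theta$. By rotational invariance, for every $h$,

$$\Pr_{\mathcal D_+}\big(L_+(\hat\theta)>L_+(\theta^*)+\epsilon\big)=\Pr_{\mathcal D_h}\big(L_h(\hat\theta)>L_h(M_h\theta^*)+\epsilon\big).$$

Condition (i) of Lemma B.2 holds because $\langle h,h\rangle=1$. Condition (ii) follows from Hoeffding's inequality, since conditioning uniform signs on their product at most doubles any probability. Hence, if $m\le cNu/\epsilon^2$, the algorithm fails on $\mathcal D_+$ with probability at least $1/2$. Since $Nu\ge cK\sqrt r\,n$, the theorem follows. $\square$
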